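\documentclass[letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\title{Proving Hardness of Geolocation Privacy by Unique Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A set of photos can reveal where it was taken even when no single photo does. Yang, Chakrabarti, and Vorobeychik showed that it is NP-hard, for every $k\ge2$, to withhold the fewest photos so that the true location drops out of a classifier's top $k$ predictions. They also showed that the version with a deletion budget is NP-hard. Their proof passes through Knapsack and two auxiliary problems. We obtain both theorems from one short reduction that starts at exact cover. Likelihood ratios multiply across photos, so when they are built from primes, unique factorization identifies the protected collections with the families of disjoint triples. The proof needs no lemma, no hardness result for a number problem, and no photo that must be forced into the solution. It also shows that the problems remain hard when all probabilities are fractions with polynomially bounded denominators.
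\end{abstract}

\section{Introduction}

Each photo that a person posts carries some evidence about where they have been, and this evidence accumulates over an album. A user who wants to keep the location private can hold back some of the photos, but would like to hold back as few as possible.

\citet{yang2020} formalized this trade-off in two ways: (1) \emph{deleting the fewest photos} so that the true location is outside the top $k$ predictions, and (2) \emph{pushing the true location as far down as possible} with a limited number of deletions. Their main theorem is that the first problem is NP-hard for every $k\ge2$, and they deduce from it that the second is NP-hard as well.

We give a simpler proof of both results. The earlier arguments, discussed below, start from Knapsack or Partition. The standard hardness proofs for these problems convert an exact cover problem into a question about large integers. A further reduction then converts the integers into scores, stores the target sum in one special photo, and argues that this photo cannot be deleted. We show that the detour is unnecessary. Given a family of triples, we use one photo per element, whose likelihood ratio is a prime, and one photo per triple, which cancels three of these primes. The location is protected exactly when everything cancels, and then the retained triples are disjoint. No target is needed, because the objective of retaining many photos already asks for a full cover.

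Finally, since there is no target, every number in the construction is small. The same proof therefore gives NP-hardness in the strong sense when the input consists of probabilities, which the earlier reductions do not.

\medskip
\noindent{\bf Related Work}
The only published proof of these theorems that we know is that of \citet{yang2020}. They reduce Knapsack to a feasibility problem with two rival locations, in which deleting every photo must be understood as forbidden. They pass to $k$ prescribed rivals and then to $k$ arbitrary rivals, both times by padding with infinite scores, and reach the budget problem by repeated calls to a solver.

A second proof is implicit in earlier work on voting. \citet[Theorem~3.2]{fhh2015} reduce Partition to the problem of making a given candidate win a weighted Borda election by deleting voters. Negating all scores turns that problem into the top-$k$ problem with $k+1$ locations. Their reduction is about as long as ours, but it rests on the hardness of Partition and uses a special voter to carry the target. We share with it the device of forcing an equality through two rivals that move in opposite directions. In the development of \citet[Chapter~3]{gj1979}, Knapsack is derived from Partition, and Partition from three-dimensional matching, which is a special case of our starting problem. Our reduction thus replaces each of these chains as a whole.

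The encodings we use are also classical. Representing the elements of an exact cover instance by primes is Yao's idea for Subset Product \citep[p.~224]{gj1979}, and representing them by digit positions goes back to \citet{karp1972}. \citet{ng2010} proved strong NP-completeness of Product Partition, another multiplicative problem whose input has no target. Our contribution is the direct reduction, which invokes none of these hardness results for number problems.

\section{Problem Formulation}

\subsection{Ranking Locations from a Collection}

We use the model of \citet{yang2020}. There are locations $c_1,\dots,c_M$ and a collection $\mathcal A=[X_1,\dots,X_N]$ of images taken at a true location $c_t$. A classifier gives each image a positive probability distribution $P(\cdot\,|X_i)$ over locations, with scores $S_i^j=\log P(c_j|X_i)$. After a set $\mathcal D\subseteq\mathcal A$ is deleted, locations are ranked by $S'=\sum_{X_i\notin\mathcal D}S_i$. The rivals that match or beat the true location are
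\[
  \mathcal H(c_t,S')=\{j\ne t:\ {S'}^j\ge {S'}^t\}.
\]
Equivalently, an index $j\neq t$ lies in $\mathcal H(c_t,S')$ when
\begin{equation}
  \label{eq:ratio}
  \prod_{X_i\notin\mathcal D}\frac{P(c_j|X_i)}{P(c_t|X_i)}\ \ge\ 1 .
\end{equation}

Only ratios matter, so each distribution needs to be specified only up to a positive factor. An instance can accordingly be written down either with rational probabilities or with unnormalized integer scores, as in the reduction of \citet{yang2020}. We prove hardness for both formats.

\subsection{Deletion Problems}

\noindent{\bf Top-$k$ Guarantee:} For a fixed $k$, the task is
\begin{equation}
  \label{eq:topk}
  \min_{\mathcal D}|\mathcal D|\quad\text{s.t.}\quad|\mathcal H(c_t,S')|\ge k .
\end{equation}

\noindent{\bf Fixed Deletion Budget:} For a budget $d$ given in the input, the task is
\begin{equation}
  \label{eq:budget}
  \max_{\mathcal D}|\mathcal H(c_t,S')|\quad\text{s.t.}\quad|\mathcal D|\le d .
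\end{equation}

\section{Computational Hardness}

A single rival is easy to promote, since one can delete images in the order of how much they hurt it. This is why \eqref{eq:topk} is tractable for $k=1$ \citep{yang2020}. Two rivals, however, can have reciprocal ratios in \eqref{eq:ratio}, and then both succeed only if the evidence cancels exactly. In this section we turn that remark into a proof of the two theorems of \citet{yang2020}.

\begin{theorem}
  \label{thm:topk}
  For every fixed $k\ge2$, the top-$k$ guarantee problem \eqref{eq:topk} is NP-hard, even with only $k+1$ locations.
\end{theorem}

\begin{theorem}
  \label{thm:budget}
  The fixed deletion budget problem \eqref{eq:budget} is NP-hard, even with only three locations.
\end{theorem}

We reduce from the following NP-complete problem \citep[problem SP2]{gj1979}, which contains the three-dimensional matching problem of \citet{karp1972}.

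\begin{definition}
Exact Cover by 3-Sets (X3C). {\bf Given}: a set $U$ of $3q$ elements, $q\ge 1$, and a family $\mathcal T$ of $n\ge q$ three-element subsets of $U$. {\bf Question}: does $\mathcal T$ contain $q$ pairwise disjoint triples?
\end{definition}

\begin{proof}[Proof of Theorem~\ref{thm:topk}]
Rename the elements of $U$ as the first $3q$ primes. This takes polynomial time, since the $\ell$th prime is $O(\ell\log\ell)$ \citep[Theorem~9]{hw1979}. Create an image with parameter $r=u$ for each element $u\in U$, and an image with parameter $r=1/(uvw)$ for each triple $\{u,v,w\}\in\mathcal T$. Take $k+1$ locations, the first of which is the true one, and give an image $X$ with parameter $r$ the distribution
\begin{equation}
  \label{eq:dist}
  P(\cdot\,|X)\ \propto\ (1,\ r,\ 1/r,\ \underbrace{1,\dots,1}_{k-2}).
\end{equation}
If $R$ is the product of the parameters of the kept images, the $k$ products in \eqref{eq:ratio} are $R,1/R,1,\dots,1$. Hence the top-$k$ guarantee holds if and only if $R=1$, that is,
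\begin{equation}
  \label{eq:cancel}
  \prod_{\text{kept }u}u\ =\prod_{\text{kept }\{u,v,w\}}uvw .
\end{equation}
The left side is a product of distinct primes. By unique factorization, \eqref{eq:cancel} holds if and only if the kept triples are pairwise disjoint and the kept elements are exactly their members. Such a collection has four images per kept triple. So we can keep at least $4q$ images if and only if $\mathcal T$ contains $q$ pairwise disjoint triples.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:budget}]
Use the same $N=3q+n$ images with $k=2$ and $d=N-4q$. The optimum of \eqref{eq:budget} is $2$ if and only if the top-$2$ guarantee can be met while keeping at least $4q$ images, which is again the X3C question.
\end{proof}

Both proofs ask only about collections of at least $4q>0$ images, so it does not matter whether deleting every image is permitted.

\medskip
\noindent{\bf Integer Scores:}
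For the second input format, use $\exp((n+1)^\ell)$ in place of the $\ell$th prime. The logarithm of the vector in \eqref{eq:dist} is then $(0,x,-x,0,\dots,0)$, where $x=\log r$ is an integer with $O(q\log(n+1))$ bits, and the reduction outputs these integer vectors. Taking logarithms in \eqref{eq:cancel} gives an equality of two numbers in base $n+1$. On the left, digit $\ell$ is $1$ if the $\ell$th element is kept and $0$ otherwise. On the right, it is the number of kept triples containing that element, which is at most $n$. The digits all agree if and only if the kept triples are pairwise disjoint and the kept elements are exactly their members. The rest of both proofs is unchanged.

\medskip
\noindent{\bf Small Probabilities:}
In the construction with primes, let $b$ be whichever of $r$ and $1/r$ is an integer. The probabilities in \eqref{eq:dist} are fractions with denominator $b^2+(k-1)b+1$. Since $b$ is a product of at most three of the first $3q$ primes, this denominator is polynomially bounded in $N$. Both problems are therefore NP-hard even when the numerators and denominators of all probabilities are written in unary.

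\section{Conclusion}

We showed that the hardness of censoring a photo collection follows directly from the product rule that combines its images: two rivals force the likelihood ratios to cancel, and cancelling primes amounts to packing triples. The supplement checks that the conclusion does not depend on having exactly $k+1$ locations or on how ties are counted.

Like the original theorems, these are worst-case results in which the classifier's outputs are arbitrary. They are consistent with the finding of \citet{yang2020} that integer programming solves instances from real photos in seconds, and they do not explain why such instances are easy.

\appendix
\section*{Supplement}

The following variants are not needed for Theorems~\ref{thm:topk} and~\ref{thm:budget}. In both, it suffices to check that a nonempty kept collection meets the guarantee exactly when \eqref{eq:cancel} holds.

\section{Additional Locations}

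For any fixed $M>k+1$, extend the vector in \eqref{eq:dist} with entries $1/2$, or extend the integer score vectors with entries $-1$. In every nonempty collection the new locations rank strictly below the true one, so they never enter $\mathcal H(c_t,S')$.

\section{Counting Ties Against the User}

Suppose that a rival counts only when it strictly beats the true location, and let $a$ be the number of kept images, $1\le a\le N$.

For integer scores, replace $(0,x,-x,0,\dots,0)$ by $(-1,(N+1)x,-(N+1)x,0,\dots,0)$. The true location has total score $-a$. If the kept values of $x$ sum to zero, every rival has total $0>-a$. Otherwise one rival has total at most $-(N+1)<-a$.

For probabilities, let $Q=\prod_{u\in U}u$, and replace the first entry in \eqref{eq:dist} by $1-\delta$, where $\delta=1/(2N(Q+1))$. This divides each product in \eqref{eq:ratio} by $\lambda=(1-\delta)^a$, which satisfies $Q/(Q+1)<1-N\delta\le\lambda<1$. If $R=1$, all $k$ products exceed $1$. Otherwise the two sides of \eqref{eq:cancel} are distinct positive integers, the smaller of which is at most $Q$. Then $\min(R,1/R)\le Q/(Q+1)<\lambda$, so one product is below $1$. The probabilities in this variant have polynomially many bits, although their denominators are no longer polynomially bounded.

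\end{document}
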